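# How Many Mistakes Can Advice Save? Boolean Halfspaces and Rules of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advice rules label whole regions of the input space and are used to speed up online learning. We ask how far they can lower the mistake bound for halfspaces on $\{0,1\}^n$, which is of order $n^2$ when no margin is assumed. An expert who knows the target picks the best $m\ge4$ correct rules about Boolean points, each written with $\ell\ge 2n$ bits in the best possible rule language. A deterministic learner must then handle every halfspace that satisfies these rules. With $k=n-\log_2 m>0$, we prove that for the hardest target the optimal mistake bound lies between $n(k-\sqrt\ell)_+$ and $n(k-\ell/k)_+$, up to $o(n^2)$. The two expressions are within a factor of two and vanish together. In this worst-case sense, the best $m$ rules of $o(n^2)$ bits do no better than $m$ random examples, up to $o(n^2)$ mistakes.

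## 1 Introduction

We establish limits on the number of mistakes that an online learner can save by taking advice. Knowledge-based support vector machines [8] accept prior knowledge as rules that assign a label to a polyhedral region. Kunapuli, Bennett, Shabbeer, Maclin and Shavlik [10] brought such rules to the online setting with the Adviceptron, and observed that a handful of them can greatly accelerate learning. Their relative loss bound holds for every comparator, but it does not quantify the saving due to the advice. We ask how large a saving any algorithm could guarantee.

We consider Boolean features, as in the tuberculosis task of [10], where a DNA fingerprint records the presence or absence of 43 spacers. A typical rule has the form

$$(x_4=0)\wedge(x_5=0)\wedge(x_{29}+x_{30}+x_{31}\ge1)\ \Rightarrow\ (\text{class}=+1).$$

One such rule labels exponentially many points, and a richer language could label more. We therefore allow *any* language, and limit only the number $m$ of rules and the number $\ell$ of bits in each. Rules are statements about Boolean points, no margin is assumed, and the learner's guarantee must hold for every halfspace that satisfies the advice.

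Without advice, the halving algorithm [11] makes at most $(n+1)^2$ mistakes, and $n(n-1)/2$ can be forced [12]. Let $M(n,m,\ell)$ be the optimal deterministic mistake bound left by the best advice, for the hardest target, in the best language. For $4\le m<2^n$, $\ell\ge2n$ and $k=n-\log m$, we prove

$$n\,(k-\sqrt\ell)_+-o(n^2)\ \le\ M(n,m,\ell)\ \le\ n\,(k-\ell/k)_++o(n^2),\tag{1}$$

uniformly in $m$ and $\ell$. Since $k-\ell/k=(k-\sqrt\ell)(1+\sqrt\ell/k)$, the main terms are within a factor of two. They agree up to $o(n^2)$ when $\ell=o(n^2)$, which includes all rules of the form above.

A halfspace can be written down with about $n^2$ bits, so one might expect a few rules of half that length to determine it. By (1), even $2^{o(n)}$ rules of $0.99n^2$ bits each can leave $\Omega(n^2)$ mistakes. For $2n\le\ell\le n^2$, the number of rules needed to determine every halfspace is $2^{n-\sqrt\ell\pm o(n)}$.

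We use the following notation. Logarithms are binary, $t_+=\max(t,0)$, $\operatorname{sign}(0)=+1$, and $H$ is the binary entropy function. Vectors are bold, and $\operatorname{dist}$ is Hamming distance. For $X\subseteq\{0,1\}^n$, the linear span of the differences of its points is $\operatorname{dir}X$, and $\dim X=\dim\operatorname{dir}X$. Some $\dim X$ coordinates determine a point of $X$, so $|X|\le2^{\dim X}$.

## 2 Knowledge-Based Classifiers on Boolean Features

Let $\mathcal H_n$ be the set of functions $\operatorname{sign}(\mathbf w'\mathbf x-b)$ on $\{0,1\}^n$. Each has a representation that vanishes nowhere on the cube. Chow [6] proved that $f\in\mathcal H_n$ is determined by the integer vector

$$\sum_{\mathbf x:\,f(\mathbf x)=+1}(1,\mathbf x).\tag{2}$$

In particular, $|\mathcal H_n|\le2^{(n+1)^2}$.

In [8, 10], a rule requires $z(\mathbf w'\mathbf x-b)\ge1$ throughout a polyhedron $D\mathbf x\le\mathbf d$. For a polytope with Boolean vertices, it suffices to impose this at the vertices. The region of the rule in Section 1, taken inside $[0,1]^n$, is such a polytope.

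Accordingly, a *rule* is a pair $(R,z)$ with $R\subseteq\{0,1\}^n$ and $z=\pm1$. It is *correct* for $f$ if $f=z$ on $R$. A labeled example is a rule whose region is a singleton. A *language of length $\ell$* is any family $\mathcal L$ of at most $2^\ell$ regions.

For a set of rules $\mathfrak A$, let $\mathcal H(\mathfrak A)$ consist of the members of $\mathcal H_n$ for which all the rules are correct. Let $\operatorname{opt}(\mathfrak A)$ be the best mistake bound that a deterministic online learner can guarantee on all sequences labeled by a member of $\mathcal H(\mathfrak A)$. Then

$$M(n,m,\ell)=\min_{\mathcal L}\ \max_{f\in\mathcal H_n}\ \min_{\mathfrak A}\ \operatorname{opt}(\mathfrak A),$$

where $\mathcal L$ has length $\ell$, and $\mathfrak A$ consists of at most $m$ rules from $\mathcal L$ that are correct for $f$.

Note that $\operatorname{opt}(\mathfrak A)=0$ exactly when the advice determines $f$. Note also that the learner may rely only on the rules being true. Otherwise the expert could simply encode the target in the choice of rules.

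## 3 Halving with Advice

We construct the advice in two steps. Long rules label most of the cube, and random examples are then drawn from the remainder. The learner predicts by majority vote over the functions that are still consistent, and so makes at most $\log|\mathcal H(\mathfrak A)|$ mistakes [11].

### 3.1 Labeling Most of the Cube with Long Rules

The first step uses the container lemma of Braverman, Kol, Moran and Saxena [4]. We need the leading constant in its exponent, so the appendix gives a proof along their lines.

**Lemma 1.** *For integers $1\le j\le n$ and $s\ge0$, there are at most $2^{js+O(n\log n)}$ pairs $(P^+,P^-)$ of subsets of $\{0,1\}^j$ with the following property. For every $f\in\mathcal H_j$, one of the pairs has $f=\pm1$ on $P^\pm$ and covers all but $n^{O(1)}2^{j-s}$ points.*

### 3.2 Finishing with Random Examples

**Lemma 2.** *Let $\mathfrak A$ be correct for $f$, and let $U\neq\emptyset$ be the set of points in none of its regions. Add $t\ge1$ independent uniform points of $U$, labeled by $f$. With probability at least $1-(2/e)^{(n+1)^2}$, the resulting advice has*
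$$\operatorname{opt}\le(n+1)\log\big(1+2(n+1)^2|U|/t\big).$$

*Proof.* Put $r=(n+1)^2|U|/t$. A member of $\mathcal H(\mathfrak A)$ can differ from $f$ only on $U$. If it differs at more than $r$ points, it survives the sample with probability at most $e^{-(n+1)^2}$. By a union bound, with the stated probability no such member survives. The vector (2) of each survivor is then within $r$ of that of $f$ in every coordinate, so there are at most $(2r+1)^{n+1}$ survivors. □

**Theorem 1.** *For $4\le m<2^n$ and $\ell\ge2n$, the upper bound in (1) holds. If $\ell\ge(k+4)^2+n$, then $M(n,m,\ell)=0$.*

*Proof.* Let $j=\lceil k\rceil+2\le n$. Fixing the first $n-j$ bits splits the cube into at most $m/4$ subcubes. Put $s=\lfloor(\ell-Cn\log n)/j\rfloor_+$ for a large constant $C$. The language contains the singletons and, if $s>0$, a copy in each subcube of every set in Lemma 1. It has at most $2^\ell$ regions.

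At most two rules per subcube leave a set $U$ of $n^{O(1)}2^{n-s}$ or fewer points. If $U$ is empty we are done. Otherwise Lemma 2 with $t=\lfloor m/2\rfloor$ gives
$$\operatorname{opt}\le n(k-s)_++O(n\log n).$$
For $k\le n^{2/3}$ this is $o(n^2)$. For larger $k$ we have $s\ge\min(\ell,k^2)/k-o(n)$, which gives the bound.

For the last claim, take as regions the positive sets of all members of $\mathcal H_j$ in all subcubes. There are at most $2^{n+(k+4)^2}$ of them, and two per subcube determine $f$. □

## 4 Analysis of Arbitrary Advice

We now prove the lower bound. We choose a target whose hyperplane contains exponentially many Boolean points, of which any correct rule covers very few. Some Hamming ball then avoids all the covered points of the hyperplane. Inside that ball, an adversary can repeatedly find a point that splits the remaining hypotheses almost evenly. The lemmas of this section are proved in the appendix.

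Fix $\varepsilon\in(0,1/10)$, a language $\mathcal L$ of length $\ell$, and $m\ge1$ with

$$k\ge\sqrt\ell+10\varepsilon n.\tag{3}$$

All asymptotic estimates below depend only on $\varepsilon$.

### 4.1 A Hyperplane That Correct Rules Barely Touch

Let $h=\lceil\log(n+1)\rceil$ and $d=n-3h$. Write a point as $\mathbf x=(\mathbf v,c_1,c_2,c_3)$, where $\mathbf v\in\{0,1\}^d$ and each $c_i$ is a block of $h$ bits read as a binary integer. Each $c_i$ is linear in $\mathbf x$ and can take any value in $\{0,\dots,n\}$.

Let $\mathcal A_q$ be the set of affine functions $a(\mathbf v)=a_0+\sum_i a_iv_i$ with all coefficients in $\{0,\dots,q-1\}$. They satisfy $0\le a(\mathbf v)<nq$. By Bertrand's postulate, choose primes $q_1,q_2$ with

$$0\le\log q_1-(\sqrt\ell+2\varepsilon n)\le1,\qquad 0\le\log q_2-(k-\sqrt\ell-6\varepsilon n)\le1.$$

By (3), both are at most $2^n$. For $w\in\mathcal A_{q_1}$, define the target and its boundary points by

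$$f_w(\mathbf x)=\operatorname{sign}\big(w(\mathbf v)-q_1c_1\big),\qquad S_w=\{\mathbf x\in\{0,1\}^n:w(\mathbf v)=q_1c_1\}.$$

The obvious description of an $r$-dimensional flat spanned by Boolean points takes about $rn$ bits. The next lemma reduces this to about $r^2$ bits for a suitable part of any flat with exponentially many Boolean points. This saving gives the sharp coefficient of $\sqrt\ell$.

**Lemma 3.** *There are families $\mathcal V_r$ of subspaces of $\mathbb R^n$, for integers $\varepsilon n/2\le r\le n$, such that:*

1. *$|\mathcal V_r|\le2^{r^2+o(n^2)}$, and every member of $\mathcal V_r$ has dimension at least $r-o(n)$;*
2. *if $X\subseteq\{0,1\}^n$ and $|X|\ge2^{\varepsilon n}$, then $\operatorname{dir}X$ contains a member of $\mathcal V_r$ for some $r\le\dim X$.*

**Lemma 4.** *With probability $1-o(1)$ over a uniform $w\in\mathcal A_{q_1}$, every rule from $\mathcal L$ that is correct for $f_w$ covers fewer than $2^{\varepsilon n}$ points of $S_w$.*

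### 4.2 Splitting the Remaining Hypotheses

Choose $p<1/2$ with $H(p)n=k-2\varepsilon n$. Then $8\varepsilon\le H(p)\le1-2\varepsilon$, so $p$ is bounded away from $0$ and $1/2$.

For a *center* $\mathbf o\in\{0,1\}^d$, let $\mu_{\mathbf o}$ be the distribution obtained by flipping each bit of $\mathbf o$ independently with probability $p$. For $I\subseteq\{1,\dots,d\}$, put
$$\chi_I(\mathbf v)=\prod_{i\in I}\frac{v_i-\mathbb E_{\mu_{\mathbf o}}v_i}{\sqrt{p(1-p)}}.$$
These functions are orthonormal under $\mu_{\mathbf o}$. Call a nonempty set $Z\subseteq\{0,1\}^d$ *$K$-representative* for $\mathbf o$ if
$$\big|\mathbb E_{\mu_{\mathbf o}}[\chi_I\mid Z]\big|\le2n^{-K-1}\qquad\text{whenever }1\le|I|\le K.$$

**Lemma 5.** *There is $K=K(\varepsilon)$ such that the following holds for large $n$. Let $G\subseteq\mathcal A_{q_2}$ have size at least $2^{n^{3/2}}$, and let the sets $Z_a$, $a\in G$, be $K$-representative for a common center. Then there are $a\in G$ and $\mathbf v\in Z_a$ such that both*
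$$\{b\in G:b(\mathbf v)\ge a(\mathbf v)\}\quad\text{and}\quad\{b\in G:b(\mathbf v)<a(\mathbf v)\}$$
*have at least $2^{-1-\varepsilon}|G|$ elements.*

Fix this $K$, and define
$$B_{\mathbf o}=\{\mathbf v:|\operatorname{dist}(\mathbf v,\mathbf o)-pd|\le d^{2/3}\},$$
$$Z(\mathbf o,w,a)=\{\mathbf v\in B_{\mathbf o}:\ q_1\mid w(\mathbf v)\ \text{ and }\ q_2\mid a(\mathbf v)\}.$$
Call $\mathbf o$ *good* for $w$ if $Z(\mathbf o,w,a)$ is $K$-representative for $\mathbf o$ for at least half of all $a\in\mathcal A_{q_2}$.

**Lemma 6.** *With probability $1-o(1)$ over a uniform $w\in\mathcal A_{q_1}$, at least half of all centers are good for $w$.*

### 4.3 The Lower Bound

**Theorem 2.** *For every $\varepsilon\in(0,1/10)$ and all sufficiently large $n$, the following holds. For every $1\le m<2^n$ and every language $\mathcal L$ of any length $\ell$, there is $f\in\mathcal H_n$ such that every set $\mathfrak A$ of at most $m$ rules from $\mathcal L$ that are correct for $f$ satisfies*
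$$\operatorname{opt}(\mathfrak A)\ \ge\ n\big(n-\log m-\sqrt\ell\,\big)-10\varepsilon n^2.$$

*Proof.* The claim is trivial unless (3) holds. Choose $w$ satisfying the conclusions of Lemmas 4 and 6, put $f=f_w$, and let $\mathfrak A$ be given.

Let $T$ be the set of $\mathbf v$-parts of the points of $S_w$ covered by $\mathfrak A$. Then $|T|\le m2^{\varepsilon n}$. Put $\rho=\lfloor pd+d^{2/3}\rfloor$. The number of centers within distance $\rho$ of $T$ is at most
$$m\,2^{\varepsilon n}\,2^{H(p)n+o(n)}=2^{n-\varepsilon n+o(n)}<2^{d-1}.$$
Hence some good center $\mathbf o$ is at distance more than $\rho$ from every point of $T$.

For $a\in\mathcal A_{q_2}$, define
$$g_a(\mathbf x)=\operatorname{sign}\Big(C^2\big[w(\mathbf v)-q_1c_1\big]+C\big[\operatorname{dist}(\mathbf v,\mathbf o)+c_2-\rho\big]+\big[a(\mathbf v)-q_2c_3\big]\Big).$$
The brackets are affine in $\mathbf x$, so $g_a\in\mathcal H_n$. They are also integers, and we take $C$ so large that the first nonzero bracket decides the sign.

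Outside $S_w$ we have $g_a=f$. At a covered point of $S_w$, the first bracket is zero and the second is positive, so $g_a=+1=f$. Thus every $g_a$ belongs to $\mathcal H(\mathfrak A)$.

The adversary maintains a set $G\subseteq\mathcal A_{q_2}$. Initially $G$ consists of the $a$ for which $Z(\mathbf o,w,a)$ is $K$-representative, so $|G|\ge q_2^{d+1}/2$. While $|G|\ge2^{n^{3/2}}$, the adversary takes $a\in G$ and $\mathbf v\in Z(\mathbf o,w,a)$ from Lemma 5. It presents the point $\mathbf x=(\mathbf v,c_1,c_2,c_3)$ with
$$c_1=w(\mathbf v)/q_1,\qquad c_2=\rho-\operatorname{dist}(\mathbf v,\mathbf o),\qquad c_3=a(\mathbf v)/q_2.$$
These are integers in $\{0,\dots,n\}$. At this point, $g_b(\mathbf x)=\operatorname{sign}(b(\mathbf v)-a(\mathbf v))$ for every $b\in G$.

The adversary contradicts the learner's prediction and keeps the $b$ that agree with its answer. At least a $2^{-1-\varepsilon}$ fraction of $G$ remains. The number of mistakes is therefore at least
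$$\frac{(d+1)\log q_2-1-n^{3/2}}{1+\varepsilon}\ \ge\ n(k-\sqrt\ell)-8\varepsilon n^2.$$
The final $G$ is nonempty, so the whole sequence is labeled by a member of $\mathcal H(\mathfrak A)$. □

Theorems 1 and 2 prove (1). They have three further consequences.

**Corollary 1.** *Let $4\le m<2^n$.*

1. *In any language of length $o(n^2)$ that contains the singletons, the best $m$ rules leave a mistake bound of $n(n-\log m)\pm o(n^2)$ for the hardest target. For every target, $m$ uniform random examples achieve this bound with high probability.*
2. *For $2n\le\ell\le n^2$, the least number of rules that suffices to determine every $f\in\mathcal H_n$, in the best language of length $\ell$, is $2^{n-\sqrt\ell\pm o(n)}$.*
3. *Suppose that, before seeing any data, a deterministic learner adaptively proposes $m$ rules from a language of length $\ell\ge2n$. Each is confirmed or refuted by a counterexample. For some target in $\mathcal H_n$ and some truthful answers, the learner can still be forced to make $n(k-\sqrt\ell)-o(n^2)$ mistakes.*

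*Proof.* Part 1 follows from Theorem 2 and from Lemma 2 with $\mathfrak A=\emptyset$.

For part 2, Theorem 2 shows that $M=0$ requires $k\le\sqrt\ell+o(n)$. Theorem 1 shows that $k\le\sqrt{\ell-n}-4$ suffices.

For part 3, add the singletons to the language, which costs at most one bit, and answer according to the $f$ of Theorem 2. The confirmed rules and the counterexamples form correct advice $\mathfrak A$ of size at most $m$. The answers are truthful for every member of $\mathcal H(\mathfrak A)$, so Theorem 2 applies. □

## 5 Conclusions and Related Work

We have determined the worst-case mistake bound left by the best rule advice for Boolean halfspaces, within a factor of two and an additive $o(n^2)$. The lower bound applies to every deterministic learner. It therefore limits any guarantee for the Adviceptron, or for a deterministic successor, that covers all halfspaces satisfying the advice.

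The closest earlier lower bound we know is due to Chistikov and Voronenko [5]. By perturbing a symmetric threshold function, they show that exact identification requires $\binom n{\lfloor n/2\rfloor}$ membership and subcube identity queries, which correspond to conjunctive rules. We also perturb a hyperplane through many Boolean points. However, any fixed hard function is easy in a language that names it, so a bound for all languages needs a different construction. Our result also counts the mistakes that remain short of exact identification.

Specification of threshold functions by examples is studied in [2, 3], and batch generalization bounds with side knowledge are given in [14]. Zuev [16] proved that $|\mathcal H_n|=2^{n^2-o(n^2)}$. Such counting does not give Theorem 2, since the total length of our advice may be exponentially larger than $n^2$.

The results have several limitations. The constant in (1) remains open when $\sqrt\ell$ is a fixed fraction of $k$, and the learner of Section 3 is not computationally efficient. Our hard functions use exponentially large weights, so the theorem does not address the large-margin regime. It also does not cover polyhedra with fractional vertices when they are used to constrain the hyperplane at non-Boolean points.

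## References

1. N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inf. Process. Lett.*, 88(3):107–110, 2003.
2. M. Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.
3. M. Anthony, G. Brightwell, and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Appl. Math.*, 61(1):1–25, 1995.
4. M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
5. D. V. Chistikov and A. A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.
6. C. K. Chow. On the characterization of threshold functions. In *Proc. Symp. on Switching Circuit Theory and Logical Design*, pages 34–38, 1961.
7. P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.
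8. G. Fung, O. L. Mangasarian, and J. W. Shavlik. Knowledge-based support vector machine classifiers. In *NIPS*, volume 15, 2003.
9. P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman. Fooling functions of halfspaces under product distributions. In *Proc. CCC*, 2010. arXiv:1001.1593.
10. G. Kunapuli, K. P. Bennett, A. Shabbeer, R. Maclin, and J. Shavlik. Online knowledge-based support vector machines. In *Proc. ECML*, 2010.
11. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2(4):285–318, 1988.
12. W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.
13. O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 199(1):1–49, 2024.
14. T. Tulabandhula and C. Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764, 2014.
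15. G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*. Birkhäuser, 2000.
16. Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 39:512–513, 1989.

## Appendix

### Proof of Lemma 1

For affine functions $u,\tilde u$, let $W(u,\tilde u)=\{\mathbf x\in\{0,1\}^j:u(\mathbf x)>0>\tilde u(\mathbf x)\}$. There are at most $2^{2(j+1)^2}$ such sets. A sample of $2^s$ uniform points misses a given set of density at least $\delta=2(j+1)^22^{-s}$ with probability at most $e^{-2(j+1)^2}$. Hence there is a set $Y$ of at most $2^s+j+1$ Boolean points that contains an affine basis and meets every $W(u,\tilde u)$ of density at least $\delta$.

The hyperplanes $\{u:u(\mathbf y)=0\}$, $\mathbf y\in Y$, divide the $(j+1)$-dimensional space of affine functions into pointed cones. Fix a point in the relative interior of each nonzero face. A flag of faces $\Phi_1\subset\dots\subset\Phi_{j+1}$, with $\dim\Phi_i=i$, then gives functions $u_1,\dots,u_{j+1}$. Associate with it the pair
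$$P^+=\{\mathbf x:u_i(\mathbf x)\ge0\text{ for all }i\},\qquad P^-=\{\mathbf x:u_i(\mathbf x)\le0\text{ for all }i\}.$$
The spans of the faces in a flag are determined by a list of $j$ hyperplanes. Given the spans and $\Phi_{i-1}$, there are two choices for $\Phi_i$. So there are at most $2^{j+1}|Y|^j=2^{js+O(n\log n)}$ flags.

Represent $f$ by an affine function with no zero on the cube. By barycentric subdivision, it is a nonnegative combination of the $u_i$ of some flag. Thus $f=\pm1$ on $P^\pm$. An uncovered point lies in some $W(u_i,u_{i'})$. Each of these sets misses $Y$, because $u_i$ and $u_{i'}$ lie in one closed cone. The uncovered points therefore have density at most $(j+1)^2\delta$. □

### Proof of Lemma 3

The determinant of a lattice is its covolume in its own span, and $\det\{0\}=1$. The squared determinant of a sublattice of $\mathbb Z^n$ is a positive integer. We use the standard fact that a rational subspace and its orthogonal complement meet the integer lattice in lattices of equal determinant.

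The reverse Minkowski theorem [13] states that if every sublattice of a lattice $\Lambda\subset\mathbb R^n$ has determinant at least $1$, then
$$\sum_{\mathbf y\in\Lambda}e^{-\pi t^2\|\mathbf y\|^2}\le3/2,\qquad t=10(\log n+2).$$

We apply it through the usual device of factoring out a densest sublattice. Given lattices $N\subseteq L\subseteq\mathbb Z^n$ and $\sigma>0$, let $\bar N$ minimize $\det(\cdot)\,\sigma^{-\operatorname{rank}(\cdot)}$ among the lattices between $N$ and $L$. Break ties by a fixed rule, and call $\bar N$ the *$\sigma$-closure* of $N$ in $L$.

By minimality, $\bar N=L\cap\operatorname{span}\bar N$. Let $\Lambda$ be the orthogonal projection of $L$ onto $\bar N^\perp$. A sublattice $\Lambda_0\subseteq\Lambda$ has a preimage in $L$ of determinant $\det\bar N\cdot\det\Lambda_0$, so minimality gives $\det\Lambda_0\ge\sigma^{\operatorname{rank}\Lambda_0}$. Applying the theorem to $\Lambda/\sigma$ yields, for all $\tau>0$,

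$$\big|\{\mathbf y\in\Lambda:\|\mathbf y\|\le\tau\}\big|\le\tfrac32\exp(\pi t^2\tau^2/\sigma^2).\tag{4}$$

*Step 1: passing to a subset with small determinant.* Let $|X|\ge2^{\varepsilon n}$ and $L=\mathbb Z^n\cap\operatorname{dir}X$. Let $\bar N$ be the $\sigma$-closure of $\{0\}$ in $L$, with $\sigma=\log^2n$.

Differences of Boolean points have length at most $\sqrt n$. By (4), $X$ meets at most $2^{O(n/\log^2n)}$ translates of $\operatorname{span}\bar N$. If $\operatorname{rank}L-\operatorname{rank}\bar N>n/\log n$, replace $X$ by its largest intersection with one of these translates, and repeat.

Each repetition lowers $\dim X$ by more than $n/\log n$, so there are at most $\log n$ of them. The final set, still called $X$, has at least $2^{\varepsilon n-O(n/\log n)}$ points. Hence $V=\operatorname{dir}X$ has dimension $r\ge\varepsilon n/2$.

For the final set, comparison with $\{0\}$ gives $\det\bar N\le\sigma^n$. Adjoining at most $n/\log n$ differences of points of $X$ to $\bar N$ gives a sublattice of finite index in $L$. Therefore
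$$\det L\le\Delta:=(\log n)^{2n}\,2^{n/2}.$$

*Step 2: finding coordinates that determine the others by short relations.* Put $\tau=n^{1/8}$ and $\kappa=\log\Delta/\log\tau$. Then $\kappa=O(n\log\log n/\log n)=o(n)$.

Let $J$ be a set of coordinates on which the projection of $V$ is injective, with image $V_J$. Let $N_J$ be the lattice of integer vectors that are supported on $J$ and orthogonal to $V$. It has rank $|J|-r$, and
$$\det N_J=\det(\mathbb Z^J\cap V_J)\le\det L\le\Delta.$$
The middle inequality holds because the projection of $L$ has finite index in $\mathbb Z^J\cap V_J$, and projection does not increase volume.

Start with such a set $J$ of size $r$, so that $\det N_J=1$. As long as some $i\notin J$ has $\det N_{J\cup\{i\}}>\tau\det N_J$, add it to $J$. The process stops with $|J|\le r+\kappa$.

For each remaining $i\notin J$, write $N_{J\cup\{i\}}=N_J+\mathbb Z\mathbf y^i$. The Euclidean distance from $\mathbf y^i$ to $\operatorname{span}N_J$ is the ratio of the two determinants, and so is at most $\tau$. Outside $J$, the vector $\mathbf y^i$ is nonzero exactly at coordinate $i$. Counting dimensions shows that $N_J$ and the $\mathbf y^i$ span $V^\perp$.

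*Step 3: counting.* Let $\bar N_J$ be the $(1/\tau)$-closure of $N_J$ in $\mathbb Z^n$. Since $\det\bar N_J\ge1$, minimality gives
$$\tau^{\operatorname{rank}\bar N_J-\operatorname{rank}N_J}\le\det N_J\le\Delta.$$
So the rank grows by at most $\kappa$, and $V^*=V\cap\bar N_J^\perp$ has dimension at least $r-\kappa$. Let $\mathcal V_r$ consist of all subspaces $V^*$ that arise in this way. It remains to count them.

The set $J$, together with the restrictions to $J$ of $r+1$ affinely independent points of $X$, determines $N_J$ and hence $\bar N_J$. The space $(V^*)^\perp$ is spanned by $\bar N_J$ and the projections of the $\mathbf y^i$ onto $\bar N_J^\perp$. These projections have length at most $\tau$. By (4), each has at most $\frac32\exp(\pi t^2\tau^4)=2^{O(\sqrt n\log^2n)}$ possible values. Hence
$$|\mathcal V_r|\le2^n\cdot2^{(r+1)(r+\kappa)}\cdot2^{O(n^{3/2}\log^2n)}=2^{r^2+o(n^2)}.\qquad\square$$

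### Proof of Lemma 4

Call a subspace $V\subseteq\mathbb R^n$ *parallel* if the linear part of $w(\mathbf v)-q_1c_1$ vanishes on it. The vectors of $V$ supported on the first $d$ coordinates form a space of dimension at least $\dim V-3h$. Being parallel therefore imposes at least that many independent linear equations on $w_1,\dots,w_d$. For fixed $V$, it follows that

$$\Pr_w[V\text{ is parallel}]\le q_1^{-(\dim V-3h)}.\tag{5}$$

A correct negative rule covers no point of $S_w$. Suppose that $(R,+1)$ is correct and $X=R\cap S_w$ is nonempty. Then $w(\mathbf v)-q_1c_1\ge0$ on $R$. So $X$ is the vertex set of a face of $\operatorname{conv}R$, and $\operatorname{dir}X$ is parallel.

Polytopes with Boolean vertices have few faces (compare the facet bounds in [15]). Indeed, the relative interior of an $r$-dimensional face contains the barycenter of $r+1$ affinely independent vertices. There are at most $(r+2)^n$ such barycenters, and distinct faces have disjoint relative interiors. Thus $\operatorname{conv}R$ has at most $(n+2)^{n+1}$ nonempty faces.

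By (5), the probability that some region of $\mathcal L$ has a parallel face of dimension greater than $\sqrt\ell+\varepsilon n$ is at most
$$2^\ell(n+2)^{n+1}q_1^{-(\sqrt\ell+\varepsilon n-3h)}\le2^{-\varepsilon^2n^2+O(n\log n)}.$$

Outside this event, every such $X$ has $\dim X\le\log q_1-\varepsilon n$. If also $|X|\ge2^{\varepsilon n}$, then Lemma 3 gives a parallel member of $\mathcal V_r$ with $\varepsilon n/2\le r\le\log q_1-\varepsilon n$. By (5) and $\log q_1\le n$, the probability that any such member is parallel is at most
$$\sum_r2^{-r(\log q_1-r)+o(n^2)}\le2^{-\varepsilon^2n^2/2+o(n^2)}.\qquad\square$$

### Proof of Lemma 5

Write $\mu$ for the distribution of the common center. Put $\eta=1/2-2^{-1-\varepsilon}$ and
$$F_a(\mathbf v)=\Pr_{b\in G}\big[b(\mathbf v)\ge a(\mathbf v)\big].$$
We must find $a\in G$ and $\mathbf v\in Z_a$ with $|F_a(\mathbf v)-1/2|\le\eta$. For a sufficiently large integer $\beta=\beta(\varepsilon)$, the polynomial
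$$\psi(t)=\big(\eta^2-(t-\tfrac12)^2\big)\big(t(1-t)\big)^\beta$$
has $\int_0^1\psi>0$. It suffices to find $a$ and $\mathbf v\in Z_a$ with $\psi(F_a(\mathbf v))>0$.

*Step 1: moments under $\mu$.* For independent uniform $a,b\in G$ and $\mathbf v\sim\mu$, we claim that $\Pr[a(\mathbf v)=b(\mathbf v)]=o(1)$.

At most $2^{2n+n^{5/4}}=o(|G|)$ functions $b$ differ from a given $a$ in fewer than $n^{1/4}$ nonconstant coefficients. Consider any other $b$. Generate $\mathbf v$ by making each bit a fair coin with probability $2p$, and copying it from the center otherwise. The number $s$ of fair coins with a nonzero coefficient in $a-b$ tends to infinity in probability. By Erdős's bound [7], a sum of $s$ fair bits with nonzero coefficients takes any given value with probability $O(s^{-1/2})$. This proves the claim.

Now let $a,b^1,\dots,b^i$ be independent and uniform in $G$. Ties among their values have probability $o(1)$, so by symmetry, for each fixed $i$,

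$$\mathbb E_a\,\mathbb E_{\mathbf v\sim\mu}F_a(\mathbf v)^i=\Pr\big[b^1(\mathbf v),\dots,b^i(\mathbf v)\ge a(\mathbf v)\big]=\frac1{i+1}+o(1).\tag{6}$$

*Step 2: transfer to $Z_a$.* We use the theorem of Gopalan, O'Donnell, Wu and Zuckerman [9, Theorem 1.5]. Given $i$, $\delta>0$ and a positive lower bound on $p$, there is $K$, independent of $d$, with the following property. Any distribution that has the same marginals as $\mu$ on all sets of $K$ coordinates gives every intersection of at most $i$ halfspaces its $\mu$-probability, up to $\delta$.

Take this $K$ for $i=\deg\psi$. Choose $\delta$ so that $\delta$ times the sum of the absolute coefficients of $\psi$ is less than $\frac12\int_0^1\psi$.

Let $\nu_a=\mu(\cdot\mid Z_a)$. We correct its marginals in the manner of [1]. Put $\gamma_I=\mathbb E_{\nu_a}\chi_I$ and $\theta=p^{-K/2}\sum_I|\gamma_I|$, with sums over $1\le|I|\le K$. Since $Z_a$ is $K$-representative, $\theta=O(1/n)$. Since $|\chi_I|\le p^{-K/2}$, the measure
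$$\tilde\nu_a=\frac{\nu_a+\big(\theta-\sum_I\gamma_I\chi_I\big)\mu}{1+\theta}$$
is a probability distribution, and it is within total variation distance $\theta$ of $\nu_a$. It gives mean zero to each $\chi_I$ with $1\le|I|\le K$, so its marginals on $K$ coordinates are those of $\mu$.

For fixed $a$, the function $F_a^i$ is an average of indicators of intersections of $i$ halfspaces. For $i\le\deg\psi$, its means under $\nu_a$ and $\mu$ therefore differ by at most $\delta+o(1)$. Together with (6), this gives
$$\mathbb E_a\,\mathbb E_{\mathbf v\sim\nu_a}\psi\big(F_a(\mathbf v)\big)\ge\tfrac12\int_0^1\psi-o(1)>0.\qquad\square$$

### Proof of Lemma 6

Fix $\mathbf o$, and draw $w\in\mathcal A_{q_1}$ and $a\in\mathcal A_{q_2}$ independently and uniformly. For distinct Boolean points $\mathbf v$ and $\tilde{\mathbf v}$, the vectors $(1,\mathbf v)$ and $(1,\tilde{\mathbf v})$ are linearly independent modulo every prime. So the events $\mathbf v\in Z(\mathbf o,w,a)$, for $\mathbf v\in B_{\mathbf o}$, are pairwise independent, and each has probability $1/(q_1q_2)$.

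Hoeffding's inequality gives $\mu_{\mathbf o}(B_{\mathbf o})\ge1-2e^{-2d^{1/3}}$. For $\mathbf v\in B_{\mathbf o}$ and large $n$, we have
$$q_1q_2\,\mu_{\mathbf o}(\mathbf v)\le2^{k-4\varepsilon n+2}\,2^{-H(p)n+o(n)}\le2^{-\varepsilon n}.$$

For $|I|\le K$, put
$$Y_I=q_1q_2\sum_{\mathbf v\in Z(\mathbf o,w,a)}\mu_{\mathbf o}(\mathbf v)\chi_I(\mathbf v).$$
By Cauchy–Schwarz, $\mathbb EY_I$ is within $\sqrt2\,e^{-d^{1/3}}$ of $\mathbb E_{\mu_{\mathbf o}}\chi_I$, which is $1$ for $I=\emptyset$ and $0$ otherwise. By pairwise independence,
$$\operatorname{Var}Y_I\le q_1q_2\sum_{\mathbf v\in B_{\mathbf o}}\mu_{\mathbf o}(\mathbf v)^2\chi_I(\mathbf v)^2\le2^{-\varepsilon n}.$$

Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, every $Y_I$ is within $n^{-K-1}$ of $\mathbb E_{\mu_{\mathbf o}}\chi_I$. In that case $Z(\mathbf o,w,a)$ is nonempty, and the conditional mean of $\chi_I$ on it is $Y_I/Y_\emptyset$. Hence the set is $K$-representative.

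This estimate is uniform in $\mathbf o$. If fewer than half of the centers are good for $w$, then more than a quarter of all pairs $(\mathbf o,a)$ fail to give a $K$-representative set. By Markov's inequality, this happens with probability $o(1)$ over $w$. □
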